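# Boosting Different Subsets of Features with an Optimal Number of Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ weak learners that work on different subsets of features and collaborate by exchanging their predictions. The algorithm 2-BOOST of Janodet, Sebban and Suchier has empirical error at most $\exp(-T\Gamma^2/2)$ after $T$ exchanges, where $\Gamma$ is the edge. We give an algorithm whose error is at most $\sqrt2\exp(-T\Gamma/70)$, and which needs the same order of calls to each learner to reach a given error. The result holds for every $k$, even when no learner is a weak learner by itself, and extends to margins without any independence assumption. More generally, with $n\ge2$ calls per learner between exchanges, the optimal worst-case error of a weighted vote is $\exp(-\Theta(T\min\{n\Gamma^2,\Gamma\}))$, up to a constant factor.

**Keywords:** Machine learning, boosting, subsets of features, communication rounds, convergence proofs, lower bounds.

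## 1. Introduction

Ensemble methods build an accurate classifier out of many inaccurate ones. Boosting [10] does so by training a weak learner on a sequence of distributions over $m$ examples and taking a weighted vote. When the features come from several sources, each source may need its own learner. For instance, a diagnosis may rely on images, blood tests and written reports, processed on three machines. None of these sources need be sufficient alone, so the learners must collaborate. We ask how often they must do so.

Janodet, Sebban and Suchier [11] introduced 2-BOOST for this setting. In each round, two learners are called on a common distribution. They then exchange their predictions, and the distribution is updated using both. The main result of [11], Theorem 3.2, assumes that the learners always have edges at least $\Gamma_1$ and $\Gamma_2$. It bounds the empirical error after $T$ rounds by

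$$\exp(-T\Gamma^2/2),\qquad \Gamma=\max(\Gamma_1,\Gamma_2).\tag{1}$$

Theorem 4.1 of [11] treats margins, provided that the two hypotheses of each round are independent.

The case of $k>2$ learners is left open in [11], but (1) extends to it easily: a joint update is no worse than an ADABOOST step with the best of the $k$ hypotheses, the choice made in ShareBoost [17]. In all these procedures every call is followed by an exchange. Their guarantee for error $\epsilon$ therefore requires about $\Gamma^{-2}\ln(1/\epsilon)$ exchanges.

We let each learner be called $n$ times per round, without communication. We only assume that the learners are *jointly weak* with edge $\Gamma$ (Definition 3.2). This includes the assumption of [11]. It also includes the case where margin $\Gamma$ is attained only by combining all the subsets of features, which is where collaboration is needed. We prove the following.

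- Our algorithm, ANCHOR-BOOST, has empirical error at most
$$\sqrt2\,\exp\left(-T\min\{n\Gamma^2,\Gamma\}/70\right),\tag{2}$$
for all $k$ and $m$ and all $n\ge2$. With $n\approx1/\Gamma$, it reaches error $\epsilon$ with $O(\Gamma^{-1}\ln(1/\epsilon))$ exchanges and $O(\Gamma^{-2}\ln(1/\epsilon))$ calls per learner.
- For $1\ll n\ll1/\Gamma$, the exponent *per call* is $(1-o(1))\Gamma^2/2$, as in (1), with $n$ times fewer exchanges. Corresponding bounds hold for every margin below $\Gamma$.
- For every $k\ge2$, Expression (2) is optimal up to its constants among black-box procedures that return a weighted vote. In particular, no number of local calls gives an exponent of larger order than $T\Gamma$.

To our knowledge, neither the upper bound nor the lower bound on exchanges was known. The closest results come from convex optimization. Lan, Lee and Zhou [16] and Scaman et al. [20] reach accuracy $\nu$ with $O(1/\nu)$ exchanges and $O(1/\nu^2)$ local subgradients, and Arjevani and Shamir [3] give a Euclidean lower bound. These upper bounds involve Euclidean norms of subgradients or multipliers, which can be of order $\sqrt m$ here. Moreover, a weak learner does not supply subgradients. Sherman [21] obtains a rate $1/\nu$ with logarithmic dependence on the dimension for games between a box and a simplex. His method optimizes a regularizer over both domains, whereas we can only call weak learners.

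In learning theory, the works [4, 6, 13] bound the excess squared or logistic loss of agents who hold different features and pass predictions to one another. Parallel boosting [7] counts batches of simultaneous calls, a different resource from ours. Alon et al. [2] need only $O(\Gamma^{-1}\ln m)$ calls, but replace the weighted vote by a general aggregation rule, with no margin guarantee.

Section 2 presents the algorithm. Sections 3 and 4 treat its empirical and generalization errors. Section 5 proves the lower bound, and Section 6 concludes.

## 2. The Algorithm ANCHOR-BOOST

Let $\mathrm{LS}=\{(x_1,y_1),\dots,(x_m,y_m)\}$ with $y_i\in\{-1,+1\}$. Machine $j$ knows the labels and runs a learner $\mathrm{WL}_j$, which maps a distribution over LS to a hypothesis with values in $\{-1,+1\}$.

For a real function $h$, let $z_h=(y_ih(x_i))_{i\le m}$. The edge of $h$ under a distribution $w$ is $\langle w,z_h\rangle$. Operations and inequalities on vectors are componentwise. For a nonnegative vector $v$, we write $|v|$ for the sum of its entries. The map clip projects each entry onto $[-1,1]$.

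**Algorithm 1** Pseudo-code of ANCHOR-BOOST.

**Require:** $\mathrm{WL}_1,\dots,\mathrm{WL}_k$, LS, integers $T\ge1$ and $n\ge2$, a step $0<\beta\le1/(3n)$, a margin $\theta>0$.

**Ensure:** A convex combination $f_T$ of weak hypotheses, and $H_T=\mathrm{sign}(f_T)$.

1. Set $b=\dfrac{\beta}{1+\beta}$, $\ \rho=\dfrac{(n-1)\beta}{1+5n\beta}$ and $\tau=8\rho$.
2. Set $w_1=\mu_0=\mu_1=(1/m,\dots,1/m)$, and $a_{j1}=0\in\mathbb R^m$ for all $j$.
3. **For** $t=1$ **to** $T$:
   - (a) Set $d_t=w_t\,(\mu_{t-1}/\mu_t)^\tau$.
   - (b) Each machine $j$ sets $r_1=0$ and computes, for $s=1,\dots,n$,
   $$q_s=d_t(1+r_s),\qquad h_s=\mathrm{WL}_j(\mathrm{LS},q_s/|q_s|),\qquad r_{s+1}=(1-b)r_s+b(a_{jt}-z_{h_s}).$$
   It then sets $h_{jt}=\frac1n\sum_sh_s$, $\ g_{jt}=z_{h_{jt}}$ and $\bar q_{jt}=\frac1n\sum_sq_s$.
   - (c) The machines **exchange** $g_{1t},\dots,g_{kt}$. If a convex combination of these vectors is $\ge\theta$, **return** the same combination of the $h_{jt}$.
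   - (d) Compute $c_{1t},\dots,c_{kt}\ge0$ minimizing
   $$Z_t=\sum_{i=1}^md_t(i)\exp\Big(-\sum_jc_{jt}(g_{jt}(i)-\theta)\Big).$$
   - (e) Set $w_{t+1}=d_t\exp\big(-\sum_jc_{jt}(g_{jt}-\theta)\big)/Z_t$ and $\mu_{t+1}=\max(\mu_t,w_{t+1})$.
   - (f) Each machine $j$ sets $a_{j,t+1}=\mathrm{clip}\Big(a_{jt}+\dfrac{w_{t+1}-\bar q_{jt}}{2\mu_{t+1}}\Big)$.
4. **Return** $f_T=\sum_{t,j}c_{jt}h_{jt}\big/\sum_{t,j}c_{jt}$, or $h_{11}$ if all the coefficients vanish.

The algorithm is well defined. The entries of $r_s$ have absolute value at most $2nb\le2/3$, so all weights stay positive. If the test in (c) fails, then $Z_t$ tends to infinity with the norm of the coefficients, so its minimum is attained. Note also that $n\beta\le1/3$ gives $0<\tau\le1$. In each round, a machine sends $m\lceil\log_2(n+1)\rceil$ bits.

Step (d) is the joint minimization of [11], with nonnegative coefficients and the margin shift of Rätsch and Warmuth [19]. Two devices are added.

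- The *anchor* $a_{jt}$ is a target for the local vote. Step (b) increases the weight of the examples on which this vote falls below its target. Step (f) moves the target when the local weights depart from the common ones.
- The vector $\mu_t$ stores the *record* weight of each example. Step (a) discounts an example whenever it breaks its record. This pays for the cost of moving the anchors.

## 3. Analysis of the Empirical Error of ANCHOR-BOOST

Let $\varepsilon(H_T,\mathrm{LS})$ be the fraction of misclassified examples, and $\varepsilon^\theta(f_T,\mathrm{LS})$ the fraction with $y_if_T(x_i)<\theta$. Since $\theta>0$, the first is at most the second. Both vanish if the algorithm returns in Step (c), so we assume that it does not.

### 3.1. Conditions for a Small Error

For $p,d>0$, let $\mathrm{kl}(p,d)=p\ln(p/d)-p+d\ge0$. We measure the movement of the weights and the total of their records by

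$$D=\sum_{t=1}^T\sum_{i=1}^m\mathrm{kl}\big(w_{t+1}(i),d_t(i)\big),\qquad M=|\mu_{T+1}|.$$

The error is small as soon as one of these quantities is large. The proof views the update as an entropy projection, following Kivinen and Warmuth [14]. Charging the growth of $\mu_t$ through its logarithm is inspired by online covering [5].

**Lemma 3.1.** For all $j$ and $t$, $\langle w_{t+1},g_{jt}\rangle\le\theta$. Moreover,
$$\varepsilon^\theta(f_T,\mathrm{LS})^{1+\tau}\le2^\tau\exp(-D-\tau M/2).$$

**Proof:** The optimality conditions of Step (d) give $\langle w_{t+1},g_{jt}\rangle\le\theta$, with equality if $c_{jt}>0$. Substituting Step (e) in the definition of kl then yields
$$\sum_i\mathrm{kl}\big(w_{t+1}(i),d_t(i)\big)=-\ln Z_t-1+|d_t|.\tag{3}$$

Define $d_{T+1}$ by the formula of Step (a). If $\mu_t(i)>\mu_{t-1}(i)$, then $w_t(i)=\mu_t(i)$, and the weighted arithmetic-geometric mean inequality gives
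$$d_t(i)=\mu_t(i)^{1-\tau}\mu_{t-1}(i)^\tau\le w_t(i)-\tau\big(\mu_t(i)-\mu_{t-1}(i)\big).$$
Otherwise $d_t(i)=w_t(i)$. Hence, for $1\le t\le T+1$,
$$|d_t|\le1-\tau(|\mu_t|-|\mu_{t-1}|).\tag{4}$$

Let $F=\sum_{t,j}c_{jt}(g_{jt}-\theta)$. Iterating Steps (a) and (e), and then using (3), (4) and $|d_{T+1}|\le\exp(|d_{T+1}|-1)$, we obtain
$$\frac1m\sum_i\frac{\exp(-F(i))}{(m\mu_{T+1}(i))^{\tau}}=|d_{T+1}|\prod_{t=1}^TZ_t\le\exp\big(-D-\tau(M-1)\big).\tag{5}$$

Let $\epsilon$ be the fraction of indices with $F(i)\le0$. Then $\varepsilon^\theta(f_T,\mathrm{LS})\le\epsilon$, and we may assume $\epsilon>0$. Over these indices, the mean of $m\mu_{T+1}(i)$ is at most $M/\epsilon$. By convexity of $v\mapsto v^{-\tau}$, the left side of (5) is at least $\epsilon(M/\epsilon)^{-\tau}$. Thus
$$\epsilon^{1+\tau}\le\exp\big(-D-\tau(M-1-\ln M)\big).$$
Finally, $M-1-\ln M\ge M/2-\ln2$. □

### 3.2. The Guarantee of a Local Run

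The vote $h_{jt}$ is built before $w_{t+1}$ is known. We now show that it nevertheless does well under $w_{t+1}$ on average, unless $D$ or $M$ is large. Put
$$\kappa=\frac{(n-1)\beta}{1+3n\beta},\qquad\text{so that}\qquad\frac1\kappa+2\le\frac1\rho.$$
A bar denotes an average over $s=1,\dots,n$. We begin with two scalar lemmas.

**Lemma 3.2.** Let $a,z_1,\dots,z_n\in[-1,1]$ and $e_s=a-z_s$. Let $r_1=0$ and $r_{s+1}=(1-b)r_s+be_s$. Then
$$2\,\overline{re}\ \ge\ \overline{r^2}+\kappa\,\bar e^{\,2}-\beta.$$

**Proof:** Let $\eta=nb$. Summing the recursion over $s$, and then summing its square, gives
$$r_{n+1}=\eta(\bar e-\bar r),\qquad 2(1-b)\,\overline{re}=\frac{r_{n+1}^2}{\eta}+(2-b)\,\overline{r^2}-b\,\overline{e^2}.$$
By the first identity,
$$\frac{r_{n+1}^2}{\eta}+\overline{r^2}\ \ge\ \eta(\bar e-\bar r)^2+\bar r^{\,2}\ \ge\ \frac{\eta}{1+\eta}\,\bar e^{\,2}.$$
The variance of the $z_s$ is at most 1, so $\overline{e^2}\le\bar e^{\,2}+1$. We insert both bounds in the second identity and divide by $1-b$. As $b/(1-b)=\beta$, we get
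$$2\,\overline{re}\ \ge\ \overline{r^2}+\Big(\frac{n\beta}{1+\eta}-\beta\Big)\bar e^{\,2}-\beta.$$
Since $n\ge2$ and $\eta\le n\beta\le1/3$, the coefficient of $\bar e^{\,2}$ satisfies
$$\frac{\beta(n-1-\eta)}{1+\eta}\ge(n-1)\beta\,\frac{1-\eta}{1+\eta}\ge\frac{(n-1)\beta}{1+3\eta}\ge\kappa.\qquad\square$$

**Lemma 3.3.** For $p,d>0$ and $v\in[-2,2]$,
$$(p-d)^2\le2\max(p,d)\,\mathrm{kl}(p,d),\tag{6}$$
$$(p-d)v\le(1/\kappa+1)\,\mathrm{kl}(p,d)+\kappa dv^2/2.\tag{7}$$

**Proof:** The function $\mathrm{kl}(\cdot,d)$ and its derivative vanish at $d$, and its second derivative at $p$ is $1/p$. Taylor's formula gives (6).

For (7), let $\xi=\kappa/(1+\kappa)$. The maximum of $\xi vp-\mathrm{kl}(p,d)$ over $p$ is $d(\exp(\xi v)-1)$. Also, $\exp(x)-1-x\le x^2/(2(1-|x|/3))$ for $|x|<3$. Therefore
$$\xi v(p-d)\le\mathrm{kl}(p,d)+d\big(\exp(\xi v)-1-\xi v\big)\le\mathrm{kl}(p,d)+\frac{d\,\xi^2v^2}{2(1-\xi)}.$$
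Dividing by $\xi$ gives (7). □

**Definition 3.1.** A learner WL *competes with* $u\in[-1,1]^m$ if, for every distribution $w$, its output $h=\mathrm{WL}(\mathrm{LS},w)$ satisfies $\langle w,z_h\rangle\ge\langle w,u\rangle$.

The next lemma is the central step. It is a regret bound in terms of the movement of the opponent, in the spirit of Rakhlin and Sridharan [18], obtained from an inexact oracle, as in [12]. The anchors are analysed as projected gradient steps [23] with one step size per coordinate [8].

**Lemma 3.4.** If $\mathrm{WL}_j$ competes with $u$, then
$$\sum_{t=1}^T\langle w_{t+1},u-g_{jt}\rangle\le\frac D\rho+4M+\frac{\beta T}2.$$

**Proof:** Fix a round $t$ and an example $i$. Write $p,d,\mu,a,g,u,q_s,r_s,z_s$ for the $i$-th entries of $w_{t+1},d_t,\mu_{t+1},a_{jt},g_{jt},u,q_s,r_s,z_{h_s}$. Let $e_s=a-z_s$. Since $\bar e=a-g$ and $q_s=d(1+r_s)$,
$$p(u-g)+\overline{q(z-u)}=(p-\bar q)(u-a)+(p-d)\bar e-d\,\overline{re}.\tag{8}$$
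By Lemma 3.2 and (7),
$$(p-d)\bar e-d\,\overline{re}\le(1/\kappa+1)\,\mathrm{kl}(p,d)-\frac d2\,\overline{r^2}+\frac{\beta d}2.\tag{9}$$

Let $\Delta_t=(u-a_{jt}(i))^2\in[0,4]$. Clipping does not increase the distance to $u$, so Step (f) gives
$$(p-\bar q)(u-a)\le\mu(\Delta_t-\Delta_{t+1})+\frac{(p-\bar q)^2}{4\mu}.\tag{10}$$
We have $p-\bar q=(p-d)-d\bar r$ and $\mu\ge\max(p,d)$. Hence, by (6),
$$\frac{(p-\bar q)^2}{4\mu}\le\frac{(p-d)^2}{2\mu}+\frac{d^2\bar r^{\,2}}{2\mu}\le\mathrm{kl}(p,d)+\frac d2\,\overline{r^2}.\tag{11}$$
When (9)–(11) are inserted in (8), the terms in $\overline{r^2}$ cancel, and
$$p(u-g)+\overline{q(z-u)}\le\mu(\Delta_t-\Delta_{t+1})+\frac{\mathrm{kl}(p,d)}\rho+\frac{\beta d}2.$$

We sum this over $t$ and $i$. As $\mu_t(i)$ is nondecreasing in $t$, summation by parts gives $\sum_t\mu_{t+1}(i)(\Delta_t-\Delta_{t+1})\le4\mu_{T+1}(i)$. By (4), $|d_t|\le1$. Finally, $\langle q_s,z_{h_s}-u\rangle\ge0$ at each call, so the second term on the left has a nonnegative sum and can be dropped. □

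### 3.3. Rate of Convergence

**Definition 3.2.** The learners are *jointly weak with edge* $\Gamma>0$ if each $\mathrm{WL}_j$ competes with some $u_j\in[-1,1]^m$, and some convex combination satisfies $\sum_j\lambda_ju_j\ge\Gamma$.

The algorithm knows neither the $u_j$ nor the $\lambda_j$. The definition covers two standard situations.

1. One learner always has edge at least $\Gamma$, as in [11]. Give it $\lambda_j=1$ and $u_j\equiv\Gamma$, and take $u_j\equiv-1$ for the others.
2. Each $\mathrm{WL}_j$ is *exact*, that is, it maximizes the edge over a class $\mathcal H_j$, and some vote $\sum_j\lambda_jf_j$ with $f_j\in\mathrm{co}(\mathcal H_j)$ has margin at least $\Gamma$ on LS. Take $u_j=z_{f_j}$. If the learners only achieve $\alpha$ times the best edge, with $0<\alpha\le1$, take $u_j=\alpha z_{f_j}$; the joint edge is then $\alpha\Gamma$.

**Theorem 3.1.** If the learners are jointly weak with edge $\Gamma$, then
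$$\varepsilon(H_T,\mathrm{LS})\le\varepsilon^\theta(f_T,\mathrm{LS})\le\sqrt2\,\exp\left(-\frac{(n-1)\beta}{1+13n\beta}\Big(\Gamma-\theta-\frac\beta2\Big)T\right).\tag{12}$$
In particular:

(i) For every $n\ge2$, the choices $\beta=\min\{\Gamma,1/(3n)\}$ and $0<\theta\le\Gamma/30$ give
$$\varepsilon(H_T,\mathrm{LS})\le\sqrt2\,\exp\left(-T\min\{n\Gamma^2,\Gamma\}/70\right).$$

(ii) If $\nu=\Gamma-\theta>0$ and $2\le n\le1/(3\nu)$, the choice $\beta=\nu$ gives
$$\varepsilon^\theta(f_T,\mathrm{LS})\le\sqrt2\,\exp\left(-\frac{1-1/n}{1+13n\nu}\cdot\frac{nT\nu^2}2\right).$$

**Proof:** We may assume $\Gamma-\theta-\beta/2\ge0$, since (12) is trivial otherwise. By Definition 3.2 and Lemma 3.1, $\sum_j\lambda_j\langle w_{t+1},u_j-g_{jt}\rangle\ge\Gamma-\theta$ in each round. Averaging Lemma 3.4 with the weights $\lambda_j$ gives
$$(\Gamma-\theta-\beta/2)\,T\le D/\rho+4M=(D+\tau M/2)/\rho.$$
Lemma 3.1 then yields
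$$\varepsilon^\theta(f_T,\mathrm{LS})\le2^{\tau/(1+\tau)}\exp\Big(-\frac{\rho}{1+8\rho}(\Gamma-\theta-\beta/2)\,T\Big).$$
This implies (12), because $\tau\le1$ and $\rho/(1+8\rho)\ge(n-1)\beta/(1+13n\beta)$.

In case (i), $\Gamma-\theta-\beta/2\ge7\Gamma/15$, and
$$\frac{(n-1)\beta}{1+13n\beta}\ge\frac{3n\beta}{32}\ge\frac{\min\{n\Gamma,1\}}{32}.$$
The claim follows from $7/480>1/70$. Case (ii) is a substitution. □

In case (ii), $nT$ is the number of calls to each learner. When $\theta\ll\Gamma$ and $1\ll n\ll1/\Gamma$, the exponent is asymptotically the one that (1) gives after $nT$ exchanges, although only $T$ exchanges take place.

## 4. Consequences for the Generalization Error

Let $\mathcal H$ be a class of VC-dimension $d_{\mathcal H}\ge1$ containing the outputs of all the learners. (When $\mathcal H$ is the union of their classes, $d_{\mathcal H}$ is at least the largest of their dimensions; it is not in general their minimum, as stated in [11, Section 4.2].)

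Suppose that LS is drawn independently from a distribution $\mathcal D$. Koltchinskii and Panchenko [15] proved that, with probability at least $1-\delta$, all $f\in\mathrm{co}(\mathcal H)$ and $\theta'\in(0,1]$ satisfy
$$\mathbb P_{\mathcal D}[yf(x)\le0]\le\frac{\#\{i:y_if(x_i)\le\theta'\}}m+O\left(\frac1{\theta'}\sqrt{\frac{d_{\mathcal H}}m}+\sqrt{\frac{\ln(2/\delta)}m}\right).\tag{13}$$
The next result makes the first term vanish for every $\theta'<\theta$.

**Theorem 4.1.** Let the learners be jointly weak with edge $\Gamma$, and let $0<\theta<\Gamma$ and $\nu=\Gamma-\theta$. Take $n=\max\{2,\lceil1/\nu\rceil\}$, $\beta=1/(3n)$ and $T=\lceil40\ln(2m)/\nu\rceil$. Then $y_if_T(x_i)\ge\theta$ for all $i$.

**Proof:** We have $(n-1)\beta/(1+13n\beta)\ge1/32$ and $\nu-\beta/2\ge5\nu/6$. So (12) is at most $\sqrt2\exp(-\nu T/40)<1/m$. □

Unlike Theorem 4.1 of [11], this needs no independence and allows margins up to $\Gamma$ rather than half the edge. Such margins were already attainable with $O(\nu^{-2}\ln m)$ iterations [19], each of which is an exchange in our setting. Theorem 4.1 keeps this number of calls per learner and uses $O(\nu^{-1}\ln m)$ exchanges.

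## 5. Optimality of the Rate

An *$(n,T)$-protocol* has $T$ rounds. In each round, each machine makes at most $n$ calls to its learner, and each call reveals the predictions of the returned hypothesis on LS. A call may depend on the labels, on shared random bits, on all answers from earlier rounds, and on the machine's own earlier answers. Thus messages are unrestricted, and the learners are black boxes. The output is the sign of a real linear combination of returned hypotheses, with a fixed convention for $\mathrm{sign}(0)$.

Throughout this section, $k\ge2$, $n,T\ge1$ and $0<\Gamma\le1/400$ are fixed, and $m\to\infty$. All $o(1)$ terms are uniform over protocols. We use two standard tools. First, for two laws $\mathbb P'\ll\mathbb P$ and an event $E$, the Cauchy–Schwarz inequality gives
$$\mathbb P[E]\ge\mathbb P'[E]^2\big/\,\mathbb E_{\mathbb P}\big[(d\mathbb P'/d\mathbb P)^2\big].\tag{14}$$
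The second is a fourth-moment bound.

**Lemma 5.1.** Let $W$ be a linear combination, with coefficients not all zero, of independent $\pm1$ variables whose means lie in $[-1/2,1/2]$. Then $\mathbb P[W<\mathbb EW]\ge1/12$.

**Proof:** Let $Y=W-\mathbb EW$. A sign of mean $v$ has kurtosis $(1+3v^2)/(1-v^2)\le3$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality then gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. On the other hand, $\mathbb E|Y|/2=\mathbb E\max(-Y,0)\le(\mathbb EY^2\,\mathbb P[Y<0])^{1/2}$. □

### 5.1. A Random Learning Problem

The hypotheses form a chain whose links alternate between two machines, as in [3]. The links follow a bounded martingale, like the successive opinions in an agreement protocol [1]. Put
$$\ell=T+1,\qquad\alpha=\frac{\Gamma}{\ell+2},\qquad K=\Big\lfloor\frac1{10\sqrt\Gamma}\Big\rfloor\ge2,\qquad R=\lceil\sqrt m\rceil.$$
The $m$ examples are generated independently, each as follows.

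1. Draw independent uniform signs $y,\xi_1,\dots,\xi_{\ell+1}$. Let $S_p=\xi_1+\dots+\xi_p$.
2. For $p\le\ell+1$, let $X_p$ be the walk $S_p$, stopped when it reaches $\pm(2K+1)$, divided by $8K+4$. Let $X_{\ell+2}=X_{\ell+1}$. Then $X$ is a martingale in $[-1/4,1/4]$.
3. For each *level* $p=1,\dots,\ell+2$, let
$$v_p=3\Gamma-p\alpha+(-1)^{p+1}X_p\in[-1/2,1/2].$$
4. Each level has a family $G_p$ of $R$ hypotheses. Given $y$ and $\xi$, the values $yh(x)$ are independent signs, with mean $v_p$ for $h\in G_p$.

Let $R_p=3^{\ell+2-p}R$. Let $G_p^+$ consist of all classifiers on LS that differ from a member of $G_p$ on at most $R_p$ examples. The learner $\mathrm{WL}_j$ is exact over the union of the $G_p^+$ with $p\equiv j\pmod2$. It breaks ties by lowest level, and then lexicographically.

Let $\bar z_p$ be the average of $z_h$ over $G_p$. By Hoeffding's inequality, the event
$$\mathcal E:\qquad|\bar z_p(i)-v_p(i)|\le\alpha\quad\text{for all }p,i$$
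fails with probability at most $2m(\ell+2)\exp(-R\alpha^2/2)=o(1)$. On $\mathcal E$, we have $(\bar z_{\ell+1}+\bar z_{\ell+2})/2\ge2\Gamma-\alpha\ge\Gamma$, so the learners are jointly weak with edge $\Gamma$.

**Lemma 5.2.** With probability $1-o(1)$, an $(n,T)$-protocol only receives hypotheses of level at most $\ell$.

**Proof:** For machine $j$ in round $t$, let $\sigma\in\{t,t+1\}$ have the parity of $j$. Consider the *truncated run*, in which the learner of this machine only searches its levels $\le\sigma$. It suffices to show that the true and truncated runs coincide with probability $1-o(1)$.

Let $\mathcal F_\sigma$ be generated by the random bits and by the values, on all examples, of $y$, $\xi_1,\dots,\xi_\sigma$ and $G_1,\dots,G_\sigma$. In the truncated run, answers from earlier rounds have level at most $t\le\sigma$. Hence every distribution $w$ submitted by machine $j$ in round $t$ is $\mathcal F_\sigma$-measurable. Fix such a call, and number the examples by decreasing weight, breaking ties by index.

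Let $h\in G_p$, with $p\ge\sigma+2$ and $p\equiv\sigma\pmod2$. Given $\mathcal F_\sigma$, the variables $Y_i=z_h(i)-v_\sigma(i)+\alpha$ are independent, and each ranges over an interval of length 2. By the martingale property, their mean is $\alpha-(p-\sigma)\alpha\le-\alpha$. Hoeffding's lemma gives $\mathbb E[\exp(2\alpha Y_i)\mid\mathcal F_\sigma]\le1$. By the maximal inequality for nonnegative supermartingales,
$$\sum_{i\le N}Y_i\le R\quad\text{for all }N\le m,\tag{15}$$
except with probability $\exp(-2\alpha R)$. There are at most $knT$ calls and $(\ell+2)R$ hypotheses $h$. So, with probability $1-o(1)$, both $\mathcal E$ and all the inequalities (15) hold. Assume that they do.

Correct each member of $G_\sigma$ on the first $R_\sigma$ examples. The resulting classifiers lie in $G_\sigma^+$. The average $z^*$ of their vectors $z$ equals 1 on those examples and $\bar z_\sigma$ elsewhere. Let $h'\in G_p^+$ be obtained from $h$. We claim that
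$$\sum_{i\le N}z_{h'}(i)\le\sum_{i\le N}z^*(i)\quad\text{for all }N.$$
This is clear for $N\le R_\sigma$. For $N>R_\sigma$, we use (15), $v_\sigma-\alpha\le\bar z_\sigma\le2/3$ and $R+2R_p\le R_\sigma/3$:
$$\sum_{i\le N}z_{h'}(i)\le2R_p+R+\sum_{i\le N}\bar z_\sigma(i)\le\sum_{i\le N}z^*(i).$$
As the weights are nonincreasing, summation by parts gives $\langle w,z_{h'}\rangle\le\langle w,z^*\rangle$. No higher level therefore beats the best member of $G_\sigma^+$, and the true learner gives the truncated answer. By induction on the calls, the two runs coincide. □

### 5.2. The Error of the Accessible Votes

**Lemma 5.3.** The sign of any fixed linear combination of members of $G_1,\dots,G_\ell$ misclassifies a random example with probability at least $\exp(-261\,T\Gamma)/13824$.

**Proof:** If all the coefficients $c_h$ vanish, the error is $1/2$. Otherwise, let $V=\sum_hc_h\,yh(x)$ and $c_p=\sum_{h\in G_p}c_h$. Put $U=\mathbb E[V\mid\xi]=\sum_{p\le\ell}c_pv_p$. Lemma 5.1, applied conditionally on $\xi$, gives
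$$\mathbb P[V<0]\ge\mathbb P[U\le0]/12.\tag{16}$$

Let $I$ be the set of odd levels or the set of even levels in $\{1,\dots,\ell\}$, whichever has the larger sum $C=\sum_{p\in I}|c_p|$. Then $2\,\#I\le\ell+1$. With $\tilde c_p=(-1)^{p+1}c_p$,
$$U\le6\Gamma C+\sum_{p\le\ell}\tilde c_pX_p.\tag{17}$$
For $p\in I$, put $\zeta_p=(\xi_p-\xi_{p+1})/2$ and $\omega_p=(\xi_p+\xi_{p+1})/2$. Let $S'_p=S_p-\zeta_p$ for $p\in I$, and $S'_p=S_p$ for the other $p\le\ell$. Each $S'_p$ is a linear function of the $\omega$'s, and also of $\xi_1$ if $1\notin I$. Let $\varphi=6\Gamma(8K+4)\le6\sqrt\Gamma\le1/2$, and consider two events:

- $E_1$: $\ \sum_{p\in I}\tilde c_p\zeta_p\le-\varphi C$.
- $E_2$: all partial sums of $(\omega_p)_{p\in I}$ lie in $(-K,K)$, and $\sum_{p\le\ell}\tilde c_pS'_p\le0$.

On $E_2$, we have $|S_p|\le2K$, hence $X_p=S_p/(8K+4)$, for all $p\le\ell$. By (17), $U\le0$ on $E_1\cap E_2$.

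The sum in $E_1$ is a linear form in at most $\ell+1$ of the signs $\xi$, and the absolute values of its coefficients add up to $C$. If $C=0$, then $E_1$ is certain. Otherwise, let $\mathbb P'$ give each of these signs a mean of magnitude $\varphi$, opposite in sign to its coefficient. Then $\mathbb P'[E_1]\ge1/12$ by Lemma 5.1, and (14) gives
$$\mathbb P[E_1]\ge(1+\varphi^2)^{-(\ell+1)}/144\ge\exp\big(-36\Gamma(\ell+1)\big)/144.$$

Now condition on the $\zeta$'s. We have $\omega_p=0$ when $\zeta_p\ne0$. The other $\omega_p$, together with $\xi_1$ if $1\notin I$, are independent uniform signs.

A simple random walk $W$ stays in $(-K,K)$ for $N$ steps with probability at least $\cos(\pi/2K)^N$. This follows by stopping the martingale $\cos(\pi W_N/2K)/\cos(\pi/2K)^N$ when $|W|$ reaches $K$. Reversing all the remaining signs preserves this event and negates $S'$. Since $\cos(\pi/2K)\ge\exp(-2/K^2)$ for $K\ge2$, and $K\ge1/(15\sqrt\Gamma)$, we get
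$$\mathbb P[E_2\mid\zeta]\ge\tfrac12\cos(\pi/2K)^{(\ell+1)/2}\ge\tfrac12\exp\big(-225\Gamma(\ell+1)\big).$$

With (16), the error is at least $\exp(-261\Gamma(T+2))/3456$. Finally, $\exp(-522\Gamma)\ge1/4$. □

### 5.3. The Lower Bound

In the next theorem, the term $n\Gamma^2$ is in essence Freund's lower bound on the number of calls [9]; we include its short proof. The new part is the term $\Gamma$.

**Theorem 5.1.** Let $k\ge2$, $n,T\ge1$ and $0<\Gamma\le1/400$, and let $m$ be large enough. For every $(n,T)$-protocol, there are a sample of size $m$ and $k$ exact learners, jointly weak with edge $\Gamma$, on which the output has empirical error at least
$$10^{-5}\exp\left(-300\,T\min\{n\Gamma^2,\Gamma\}\right)$$
with probability at least $0.99$.

**Proof:** Linear threshold functions of $O(\sqrt m)$ variables have VC-dimension $O(\sqrt m)$. By the Vapnik–Chervonenkis inequality [22], with probability $1-o(1)$, their errors on $m$ independent examples are all within $o(1)$ of their true errors.

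Suppose first that $n\Gamma\ge1$, and use the problem of Section 5.1. By Lemma 5.2, with probability $1-o(1)$, the output agrees with a threshold function of $G_1,\dots,G_\ell$ on all but $knTR_1=o(m)$ examples. By Lemma 5.3, its empirical error is then at least $\exp(-261T\Gamma)/13824-o(1)$.

Suppose now that $n\Gamma<1$. Take uniform labels and a single family $G$ of $R$ hypotheses, whose values $yh(x)$ are signs of mean $2\Gamma$, independent of one another and of $y$. Let $\mathrm{WL}_1$ be exact over $G$, and let the class of each other learner consist of the constant $+1$. With probability $1-o(1)$, the average of $G$ has margin at least $\Gamma$ on LS, so the learners are jointly weak.

The output combines the constant and at most $nT$ members of $G$. Fix such a combination. If it is zero, its error is $1/2$. Otherwise, let $\mathbb P'$ make the values $yh(x)$ of these members unbiased. The error under $\mathbb P'$ is at least $1/12$ by Lemma 5.1. By (14), the true error is at least
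$$(1-4\Gamma^2)^{nT}/144\ge\exp(-5nT\Gamma^2)/144.$$
Uniform convergence transfers this bound, up to $o(1)$, to the empirical error of the output.

In both cases, with probability $1-o(1)$ over the problem and the random bits, the learners are jointly weak and the stated bound holds. Averaging over the problem gives the required instance. □

## 6. Conclusion

For $k\ge2$ and small $\Gamma$ and $\epsilon$, a weighted vote of jointly weak learners needs $\Theta(\Gamma^{-1}\ln(1/\epsilon))$ exchanges to reach empirical error $\epsilon$. This improves the guarantee of 2-BOOST by a factor of order $1/\Gamma$, under a weaker assumption and with the same order of calls per learner. The saving is in communication: Theorem 5.1 shows that the order of the number of calls cannot be reduced.

We have not optimized the constants or run experiments. The lower bound concerns black-box learners, weighted votes and large samples. It remains open whether fewer exchanges of short messages suffice when each machine can inspect its own hypothesis class.

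## References

[1] Aaronson, S.: The Complexity of Agreement, *Proc. of STOC*, 2005.

[2] Alon, N., Gonen, A., Hazan, E., Moran, S.: Boosting Simple Learners, *TheoretiCS*, **2**, 2023.

[3] Arjevani, Y., Shamir, O.: Communication Complexity of Distributed Convex Learning and Optimization, *Proc. of NIPS*, 2015.

[4] Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., Taherijam, S.: Networked Information Aggregation for Binary Classification, arXiv:2605.01082, 2026.

[5] Buchbinder, N., Naor, J.: Online Primal-Dual Algorithms for Covering and Packing, *Mathematics of Operations Research*, **34**(2), 2009.

[6] Collina, N., Globus-Harris, I., Goel, S., Gupta, V., Roth, A., Shi, M.: Collaborative Prediction: Tractable Information Aggregation via Agreement, preprint, 2025.

[7] da Cunha, A., Høgsgaard, M. M., Larsen, K. G.: Optimal Parallelization of Boosting, arXiv:2408.16653, 2024.

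[8] Duchi, J., Hazan, E., Singer, Y.: Adaptive Subgradient Methods for Online Learning and Stochastic Optimization, *Journal of Machine Learning Research*, **12**, 2011.

[9] Freund, Y.: Boosting a Weak Learning Algorithm by Majority, *Information and Computation*, **121**(2), 1995.

[10] Freund, Y., Schapire, R. E.: A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting, *Journal of Computer and System Sciences*, **55**(1), 1997.

[11] Janodet, J.-C., Sebban, M., Suchier, H.-M.: Boosting Classifiers built from Different Subsets of Features, *Fundamenta Informaticae*, 2009.

[12] Kakade, S. M., Kalai, A. T., Ligett, K.: Playing Games with Approximation Algorithms, *SIAM Journal on Computing*, **39**(3), 2009.

[13] Kearns, M., Roth, A., Ryu, E.: Networked Information Aggregation via Machine Learning, preprint, 2025.

[14] Kivinen, J., Warmuth, M. K.: Boosting as Entropy Projection, *Proc. of COLT*, 1999.

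[15] Koltchinskii, V., Panchenko, D.: Empirical Margin Distributions and Bounding the Generalization Error of Combined Classifiers, *Annals of Statistics*, **30**(1), 2002.

[16] Lan, G., Lee, S., Zhou, Y.: Communication-Efficient Algorithms for Decentralized and Stochastic Optimization, *Mathematical Programming*, **180**, 2020.

[17] Peng, J., Barbu, C., Seetharaman, G., Fan, W., Wu, X., Palaniappan, K.: ShareBoost: Boosting for Multi-view Learning with Performance Guarantees, *Proc. of ECML PKDD*, 2011.

[18] Rakhlin, A., Sridharan, K.: Optimization, Learning, and Games with Predictable Sequences, *Proc. of NIPS*, 2013.

[19] Rätsch, G., Warmuth, M. K.: Efficient Margin Maximizing with Boosting, *Journal of Machine Learning Research*, **6**, 2005.

[20] Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., Massoulié, L.: Optimal Algorithms for Non-Smooth Distributed Optimization in Networks, *Proc. of NeurIPS*, 2018.

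[21] Sherman, J.: Area-Convexity, $\ell_\infty$ Regularization, and Undirected Multicommodity Flow, *Proc. of STOC*, 2017.

[22] Vapnik, V.: *Statistical Learning Theory*, John Wiley, 1998.

[23] Zinkevich, M.: Online Convex Programming and Generalized Infinitesimal Gradient Ascent, *Proc. of ICML*, 2003.
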